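# Samples versus Rounds in Robust Kernel Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer and Musco showed that $\tilde O(s\log Q)$ samples suffice, under adversarial noise, to compete with the best of $Q$ stationary kernels of statistical dimension $s$. We ask how much a learner can save by sampling in $r$ adaptive rounds. For a class of products of periodic kernels with unknown periods, and for $\log^2 s\le\log Q\le \mathrm{poly}(s)$, we prove that the sample complexity is
$$s+\log Q+\frac{s\log Q}{r}$$
up to a factor $s^{o(1)}$, for every $r$. In particular, the Meyer–Musco bound is optimal up to this factor even among learners that use $s^{o(1)}$ rounds, output arbitrary functions, and lose a polynomial factor in the error. The lower bound combines a dissociated set argument with noise that keeps the Fourier support of the learner's posterior small.

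## 1 Introduction

Kernel Ridge Regression interpolates a noisy signal from a number of samples governed by the statistical dimension $s$ of the kernel [AKM+19]. In practice the kernel has hyperparameters, such as lengthscales and periods, that must be learned from the same samples. Meyer and Musco [MM20] bound this extra cost: choosing among $Q$ kernels multiplies the sample complexity by about $\log Q$.

It is not clear that the cost should be multiplicative. Naming a kernel takes $\log Q$ bits and fitting it takes about $s$ coefficients, so one might hope for $s+\log Q$ samples. Moreover, the algorithm of [MM20] fixes all its sample times in advance, whereas an experimenter can often study one batch of observations before choosing the next. We therefore consider their problem with the number of batches as a parameter.

**Problem 1.** *Let $\mathcal U$ be a set of kernel PDFs, and fix $\varepsilon>0$ and $C\ge1$. A signal $y$ and a noise function $z$ on $[0,1]$ are fixed but unknown. A randomized learner observes $b=y+z$ at no more than $n$ times, chosen in $r$ batches. Each batch may depend on all earlier observations. How large must $n$ be for the learner to return, for every $y$ and $z$ and with probability at least $2/3$, a function $\tilde y$ with*
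$$\|\tilde y-y\|^2\le C\Big(\|z\|^2+\varepsilon\min_{\mu\in\mathcal U}\mathrm{Energy}_\mu(y)\Big)?$$

Here $\|\cdot\|$ is the $L_2[0,1]$ norm, and the energy is defined in Section 2. We give a natural class $\mathcal U$ on which $r\le s$ rounds reduce the cost of tuning by a factor of about $r$, and no more.

### 1.1 Prior work

The lower bounds of [AKM+19] concern one known kernel, so they do not address the dependence on $Q$. Recent algorithms for unknown sparse or multiband spectra use a nearly linear number of samples, but still multiply it by logarithms of the frequency range [CCSW26].

The closest lower bounds come from sparse Fourier transforms. For length $N$ signals with $s$ arbitrary frequencies, adaptive algorithms need $\Omega(s\log(N/s)/\log\log N)$ samples [HIKP12]. There $Q=\binom Ns$, so this bound does not exceed $\log Q$. Cevher, Kapralov, Scarlett and Zandieh [CKSZ17] study block sparse spectra. For a single block, they prove an $\Omega(s\log Q)$ lower bound for *one round*, so the nonadaptive product bound is essentially theirs. They also show that adaptivity defeats their example: by first finding where the signal is large, one gets a nearly additive bound. Gaussian measurements achieve the additive bound without adaptivity [BCDH10]. We know of no earlier bound, for samples on an interval, that rules out $\tilde O(s+\log Q)$ even for two rounds.

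Our hard signals are smooth versions of Bohr sets. They play the role that subspace indicators play on the hypercube [HR16]. Recovering their periods is a relative of the hidden number problem [BV96] and of Bleichenbacher's attack [Ble98]. Our algorithm borrows from that attack the idea that one expensive discovery makes later bits cheap, and from [RGG+19] the idea of combining many short runs. It also uses standard frequency hashing [HIKP12] and energy-based sampling in the spirit of [CKSZ17]. The lower bound uses maximal dissociated sets and Riesz-type products, as in [Cha02].

### 1.2 Contributions

We study products of $d$ periodic kernels and prove two results.

- **A lower bound for every number of rounds (Section 4).** For fixed $d$, any $r$-round learner needs $\tilde\Omega(s^{1-1/d}\log Q/r)$ samples. Letting $d$ grow slowly gives $s^{1-o(1)}\log Q/r$.
- **A nearly matching algorithm (Section 5).** For fixed $d$ and $r$ between $O(\log(1/\varepsilon))$ and $s$, we show that $\tilde O(s+(s/r)^{1-1/(d+1)}\log Q)$ samples suffice. This holds for all signals and all noise functions.

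Corollary 3 combines them into the trade-off stated in the abstract. When $\log Q\geq s$, it shows that $s^{1\pm o(1)}$ rounds are necessary and sufficient to make the cost of tuning this class additive.

## 2 Preliminaries

Logarithms are natural and $e(x)=e^{2\pi ix}$. We write $\mathbb T=\mathbb R/\mathbb Z$, and $|x|_{\mathbb T}$ for the distance from $x$ to the nearest integer. For $g\in L_2[0,1]$ and $\omega\in\mathbb Z$, let $\hat g(\omega)=\int_0^1g(t)e(-\omega t)dt$. The *mass* of $g$ on $\Omega\subseteq\mathbb Z$ is $\sum_{\omega\in\Omega}|\hat g(\omega)|^2$.

### 2.1 Shift Invariant Kernels and Statistical Dimension

A bounded PDF $\mu$ defines the kernel $k_\mu(\Delta)=\int e(-\omega\Delta)\mu(\omega)d\omega$. The quantity $\mathrm{Energy}_\mu(y)$ is the least value of $\int|h|^2\mu$ over all $h$ such that $y(t)=\int h(\omega)e(\omega t)\mu(\omega)d\omega$ on $[0,1]$. It is infinite if there is no such $h$. If $\mathcal K_\mu$ is the integral operator of $k_\mu$ on $L_2[0,1]$, the statistical dimension is
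$$s_{\mu,\varepsilon}=\operatorname{tr}\big(\mathcal K_\mu(\mathcal K_\mu+\varepsilon\mathcal I)^{-1}\big).$$

**Imported Theorem 1** ([MM20], Theorem 1 and Claim 1). *If $\mathcal U$ consists of $Q$ bounded PDFs of statistical dimension at most $s$, where $s\geq2$, then Problem 1 can be solved with $C=O(1)$ using one round and $O(s\log s\cdot\log(sQ))$ samples.*

We include the factor $\log s$ that comes from normalizing their sampling density.

### 2.2 Products of Periodic Kernels

Fix integers $d\ge1$, $W\ge3$ and $K\ge K_0$, where $K_0$ is a large absolute constant. Fix $\varepsilon\le1/3$ and set
$$\ell=\log(1/\varepsilon),\qquad\lambda=K^2\ell,\qquad D=\lceil3K\ell\rceil,\qquad S=(2D+1)^d.$$
We assume throughout that
$$\varepsilon\le\lambda^{-2d}.\tag{1}$$
For $\theta\in\mathbb T^d$ and $\xi\in\mathbb Z^d$, define
$$\Phi(\theta)=\prod_{i=1}^d\exp\big(-2\lambda\sin^2(\pi\theta_i)\big),\qquad k_\xi(\Delta)=e^{-\varepsilon\Delta^2/4}\,\Phi(\Delta\xi).$$
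Each factor of $\Phi(\Delta\xi)$ is the standard periodic kernel [RW06]. The wide Gaussian envelope ensures that $k_\xi$ has a bounded PDF $\mu_\xi$. The hyperparameters are the frequencies $\xi_i$, and our class is
$$\mathcal U_{d,W}=\{\mu_\xi:\xi\in\{0,\dots,W\}^d\}.$$

Let $\Omega_\xi=\{j\cdot\xi:j\in\{-D,\dots,D\}^d\}$, a set of at most $S$ integers. Appendix A proves the following.

**Lemma 1.** *We have $s_{\mu_\xi,\varepsilon}\le S+1$. If $\mathrm{Energy}_{\mu_\xi}(y)\le E$, then $\|y\|^2\le E$ and $y$ has mass at most $\varepsilon E$ outside $\Omega_\xi$.*

From now on, $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\ell$ and $\log\log W$.

## 3 Technical Overview

The hard signal is the kernel itself, $y=k_\xi$, for a random $\xi$. It is negligible unless every $\xi_it$ is within $1/(2K)$ of an integer. Call such a time a *hit*. A blind query hits with probability about $K^{-d}\approx1/s$, and reveals few bits when it does.

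A learner who holds a hit $t$ can do better in two ways. It can query integer combinations of known hits, which reveals further digits of $\xi t$. It can also query $t/p$ for a small prime $p$, which hits with probability about $p^{-d}$ and reveals the integer nearest to $\xi t$ modulo $p$. Both operations can be repeated in each round. Our algorithm uses the second. Our lower bound shows that there is essentially nothing else to do, in two steps.

1. **Independent hits are rare.** We select a set of hits, called *anchors*, from which all other hits arise by these two operations. With good probability there are only $O(1+n(3/K)^d)$ anchors.
2. **Each anchor yields few bits per round.** Only divisions by integers up to $K$ matter, and $\operatorname{lcm}(1,\dots,K)=e^{O(K)}$. So an anchor contributes about $K$ bits per round.

Since the learner needs $\log W$ bits, this gives $n\gtrsim (K/3)^d\log W/(rK)$. When $d$ is large, $K\approx s^{1/d}$ is a small loss.

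The difficulty is that misses also carry information, and conditioning on them destroys the structure of the posterior. We avoid that conditioning. We guess which queries will be anchors, answer all unrelated queries with zero without looking at the signal, and take a union bound over the guesses. We also draw both $\xi$ and the noise from Fejér kernels. The posterior is then a trigonometric polynomial with explicit support, and both steps reduce to statements about that support.

## 4 Sampling Time in Few Rounds

**Theorem 1.** *Suppose $W\ge K^{d-1}$ and $C\varepsilon\le\lambda^{-2d}$. Any learner that solves Problem 1 for $\mathcal U_{d,W}$ with $n$ samples in $r$ rounds has*
$$n=\Omega\left(K^d+\frac{\log W}{\ell}+\frac{(K/3)^d\,\log W}{r\,\big(K+\log(n/\varepsilon)\big)}\right),$$
*where the implied constant is absolute.*

Theorem 1 is proven in Appendix B. For fixed $d$ we have $S=\tilde O(K^d)$, so it gives $n=\tilde\Omega(S^{1-1/d}\log W/r)$.

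Enlarging $\mathcal U$ only makes Problem 1 harder, so the bound also holds for real frequencies $\xi\in[0,W]^d$. By Lemma 1, it also applies to $\ell_2/\ell_2$ sparse Fourier recovery when the support is promised to be one of the sets $\Omega_\xi$.

## 5 Trading Rounds for Samples

We next show that the decay in $r$ is real.

**Theorem 2.** *For every integer $1\le\rho\le S$, Problem 1 for $\mathcal U_{d,W}$ can be solved with $C=O(1)$ using $O(\rho\ell)$ rounds and*
$$\tilde O\Big(2^d\big(S+(S/\rho)^{d/(d+1)}\log W\big)\Big)$$
*samples.*

Theorem 2 is proven in Appendix C. The algorithm uses exhaustive search, and we make no claim about its running time. It outputs a trigonometric polynomial $\tilde y$. If a kernel from the class is required, one can run the estimator of [MM20] on $\tilde y$, which uses no further samples of $b$.

For fixed $d$, logarithmically many rounds already improve polynomially on the factor $s$ in $s\log Q$. This is why $d$ must grow in our final result.

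**Corollary 3.** *Fix a constant $c_1\ge1$. Let $s$ be sufficiently large, let $\log^2s\le\log Q\le s^{c_1}$, and set $\varepsilon=s^{-c_1-4}$. There is a class of at most $Q$ stationary kernels, each of statistical dimension at most $s$, with the following property. For every $r\ge1$, and every $C$ between a large absolute constant and $s^{c_1}$, the $r$-round sample complexity of Problem 1 is*
$$\Big(s+\log Q+\frac{s\log Q}{r}\Big)\cdot\exp\Big(\pm O\big(\sqrt{\log s\,\log\log s}\big)\Big).$$

*Proof.* Take $\mathcal U_{d,W}$ with
$$d=\big\lceil\sqrt{\log s/\log\log s}\,\big\rceil,\qquad K=\lfloor s^{1/d}/(8\ell)\rfloor,\qquad W=\lfloor Q^{1/d}\rfloor-1.$$
For large $s$ we have $K\ge K_0$, $S+1\le(8K\ell)^d\le s$, and $\lambda^{2d}\le(K\ell)^{4d}\le s^4$. Hence $C\varepsilon\le\lambda^{-2d}$. Also $\log W=\Theta(\log Q/d)$ and $W\ge s\geq K^{d-1}$. Finally, $(K/3)^d\ge s/(48\ell)^d$, and both $K$ and $(48\ell)^d$ are $\exp(O(\sqrt{\log s\log\log s}))$.

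For the lower bound we may assume $n\le s\log Q$. Then $\log(n/\varepsilon)=O(\log s)$, and Theorem 1 gives the claim.

For the upper bound, let $c\rho\ell$ bound the number of rounds in Theorem 2. If $r<c\ell$, use Imported Theorem 1. Otherwise use Theorem 2 with $\rho=\min\{S,\lfloor r/(c\ell)\rfloor\}$, noting that $(S/\rho)^{d/(d+1)}\le S/\rho=O(1+\ell s/r)$. ∎

## 6 Conclusion

No algorithm with $s^{o(1)}$ rounds improves on the general bound of [MM20] by a power of $s$. Tuning $o(\sqrt{\log s})$ periods is already this hard. For that class, further rounds reduce the cost in inverse proportion until it becomes additive.

For fixed $d$ and polylogarithmically many rounds, our exponents $1-1/d$ and $1-1/(d+1)$ do not meet. We expect the second to be correct. Our matching algorithm is also specific to this class, and we do not determine whether another class of kernels needs much more than $s+\log Q$ samples when rounds are unlimited.

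## Appendix A. Periodic Kernel Bounds

Let $J_1,\dots,J_d$ be independent, each a difference of two independent Poisson variables of mean $\lambda/2$. Then $J_i$ has mean $0$ and variance $\lambda$, and $\Phi(\theta)=\mathbb E\,e(J\cdot\theta)$. Thus $\mu_\xi$ is the density of $J\cdot\xi+Z$, where $Z\sim N(0,\varepsilon/(8\pi^2))$ is independent of $J$.

*Proof of Lemma 1.* We have $\mathbb Ee^{\pm J_i/K}=\exp(\lambda(\cosh(1/K)-1))\le e^\ell$. Hence $\Pr[|J_i|>D]\le2e^{\ell-D/K}\le2\varepsilon^2$. Define the random functions
$$\varphi(t)=e\big((J\cdot\xi+Z)t\big),\qquad\varphi_0(t)=e\big((J\cdot\xi)t\big)\,\mathbf 1[\|J\|_\infty\le D].$$
By (1), $\mathbb E\|\varphi-\varphi_0\|^2\le4\pi^2\mathbb EZ^2+2d\varepsilon^2\le\varepsilon$. If $\mathcal P$ is the projection onto frequencies outside $\Omega_\xi$, then $\mathcal P\varphi_0=0$, and so $\mathbb E\|\mathcal P\varphi\|^2\le\varepsilon$.

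A signal of energy at most $E$ has the form $y=\mathbb E[h\varphi]$ with $\mathbb E|h|^2\le E$. Cauchy–Schwarz gives $\|y\|^2\le E$ and $\|\mathcal Py\|^2\le\varepsilon E$.

The kernel operator is $\mathcal K=\mathbb E[\varphi\varphi^*]$, and $\mathcal K(\mathcal K+\varepsilon\mathcal I)^{-1}$ is at most both $\mathcal I$ and $\mathcal K/\varepsilon$. Its trace is therefore at most $S+\operatorname{tr}(\mathcal P\mathcal K\mathcal P)/\varepsilon\le S+1$. ∎

We record three more facts. Let $B=\{\theta\in\mathbb T^d:|\theta_i|_{\mathbb T}\le1/(2K)\text{ for all }i\}$ and $\tau=(3\sqrt\lambda)^{-d}$. Then
$$\Phi(\theta)\le\varepsilon^2\quad\text{for }\theta\notin B,\tag{2}$$
$$|\Phi(\theta)-\Phi(\theta')|^2\le4\pi^2\lambda\sum_i|\theta_i-\theta_i'|_{\mathbb T}^2,\tag{3}$$
$$\text{the Fourier coefficients of }t\mapsto\Phi(t\xi)\text{ at }0\text{ and at }\xi_1\text{ are at least }\tau\ge6\lambda^{-d}.\tag{4}$$
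Fact (2) follows from $|\sin\pi x|\ge2|x|_{\mathbb T}$. Fact (3) follows from $\Phi(\theta)=\mathbb Ee(J\cdot\theta)$ and $|e(x)-1|\le2\pi|x|$. For (4), the coefficient at $\omega$ is $\Pr[J\cdot\xi=\omega]$. By the local limit theorem, $\Pr[J_i=0]$ and $\Pr[J_i=1]$ are both $(1+o(1))/\sqrt{2\pi\lambda}$, and $\lambda\ge K_0^2$ is large.

## Appendix B. Proof of the Lower Bound

Fix a learner as in Theorem 1.

### B.1 The Term $K^d$

Take $\xi=(1,K,\dots,K^{d-1})$. Checking one coordinate at a time shows that $t\xi\in B$ exactly when $|t|_{\mathbb T}\le1/(2K^d)$. For $t_0$ uniform in $[0,1]$, let
$$y(t)=k_\xi(t-t_0),\qquad b(t)=y(t)\,\mathbf 1[(t-t_0)\xi\in B].$$
Then $y$ has energy at most $1$, and $\|z\|\le\varepsilon^2$ by (2). By (4), $\|y\|^2\ge\tau^2/4\ge9\lambda^{-2d}>C(\varepsilon^4+\varepsilon)$. So the output $0$ is incorrect.

On the input $y=z=0$, the learner must output $0$ with probability at least $2/3$. With the same coins, its run on $b$ is identical except with probability $nK^{-d}$. Hence $n\ge K^d/3$.

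### B.2 The Hard Distribution

Let $N$ be a prime with $W<N\le2W$, and let $R=\lceil\varepsilon^{-2}\rceil\ge K$. We may assume $N>2R$. Otherwise $\log W=O(\ell)$, and the theorem follows from Section B.1.

The Fejér kernel is
$$F_R(x)=\sum_{|c|<R}\Big(1-\frac{|c|}R\Big)e(cx)=\frac{\sin^2(\pi Rx)}{R\sin^2(\pi x)}.$$
It is a probability density on $\mathbb T$, and $|x|_{\mathbb T}^2F_R(x)\le1/(4R)$.

Draw $\xi_1,\dots,\xi_d$ independently from the integers in $(-N/2,N/2)$, with $\Pr[\xi_i=a]=F_R(a/N)/N$. Since $k_\xi$ depends only on the values $|\xi_i|\le W$, it belongs to our class. For each $x\in\mathbb Z_N$, independently draw $\nu_x\in\mathbb T^d$ with independent coordinates of density $F_R$, and set
$$\theta_x=x\xi/N+\nu_x.$$
Call $x$ a *hit* if $\theta_x\in B$. The signal and the observed function are
$$y(t)=k_\xi(t),\qquad b(t)=\Phi(\theta_x)\,\mathbf 1[\theta_x\in B]\quad\text{for }x=\lfloor Nt\rfloor\bmod N.$$

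**Lemma 2.** *There is a deterministic $r$-round decoder that queries at most $n$ distinct $x\in\mathbb Z_N$, receives $\Phi(\theta_x)\mathbf 1[\theta_x\in B]$ for each, and outputs a list of at most $1/\varepsilon$ integers. The list contains $\xi_1$ with probability at least $1/2$.*

*Proof.* For $t\in[0,1)$ and $x=\lfloor Nt\rfloor$, we have $|t\xi_i-\theta_{x,i}|_{\mathbb T}\le|\xi_i|/N+|\nu_{x,i}|_{\mathbb T}$, whose second moment is at most $1/R$. By (2),
$$|y(t)-b(t)|\le\varepsilon+|\Phi(t\xi)-\Phi(\theta_x)|.$$
So (3) and (1) give $\mathbb E\|z\|^2\le2\varepsilon^2+8\pi^2\lambda d/R\le\varepsilon$.

With probability at least $2/3-1/6$, the learner succeeds and $\|z\|^2\le6\varepsilon$. Fix its coins so that this event still has probability at least $1/2$. Since $y$ has energy at most $1$, on this event
$$\|\tilde y-\Phi(\cdot\,\xi)\|\le\sqrt{7C\varepsilon}+\varepsilon/4\le3\lambda^{-d}\le\tau/2.$$

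The decoder runs the learner, reusing answers to repeated queries. If $\|\tilde y\|>2$, it outputs the empty list. Otherwise it lists the frequencies at which $\tilde y$ has a coefficient of modulus at least $\tau/2$. By Parseval's identity there are at most $16/\tau^2=16(9\lambda)^d\le1/\varepsilon$ of them. On the event above, they include $\xi_1$ by (4). ∎

The decoder respects its limits on queries, rounds and list size for every sequence of answers, because the noise in Problem 1 is arbitrary.

### B.3 The Fourier Support of the Posterior

For $A\subseteq\mathbb Z_N$, define the symmetric set
$$\langle A\rangle=\Big\{c+\sum_{x\in A}c_xx\ :\ c,c_x\in\{-R,\dots,R\}\Big\}\subseteq\mathbb Z_N.$$
Call $G\subseteq\mathbb Z_N$ *free over $A$* if $\sum_{x\in G}c_xx\notin\langle A\rangle$ for every nonzero vector $(c_x)\in\{-K,\dots,K\}^G$. The empty set is free, and a free set is disjoint from $A$. Put $q=(3/K)^d$.

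**Lemma 3.** *Suppose a deterministic procedure has adaptively inspected the vectors $\theta_x$ for $x\in A$, and nothing else. Conditioned on what it has seen:*

1. *every value of $\xi_1$ has probability at most $|\langle A\rangle|/N$;*
2. *if $G$ is free over $A$, then all elements of $G$ are hits with probability at most $q^{|G|}$.*

*Proof.* By Bayes' rule, the $\xi_i$ and the uninspected $\nu_x$ are conditionally independent, and the mass function of $\xi_i$ is proportional to
$$a\mapsto F_R(a/N)\prod_{x\in A}F_R(\theta_{x,i}-xa/N).$$
This is a linear combination of the characters $e(ua/N)$ with $u\in\langle A\rangle$. So, conditionally,
$$\mathbb E\,e(u\xi_i/N)=0\quad\text{for all }u\notin\langle A\rangle.\tag{5}$$
Fourier inversion on $\mathbb Z_N$ gives the first claim.

If $|x|_{\mathbb T}\le1/(2K)$, then $F_K(x)\ge4K/\pi^2\ge K/3$. Hence the probability in the second claim is at most
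$$q^{|G|}\ \mathbb E\prod_{x\in G}\prod_{i=1}^dF_K(\theta_{x,i}).$$
Expand the product into terms $e(\sum_{x,i}c_{x,i}\theta_{x,i})$ with $|c_{x,i}|<K$. The constant term is $1$. In any other term, $(c_{x,i})_{x\in G}\ne0$ for some $i$. By independence, its expectation has the factor $\mathbb Ee(u\xi_i/N)$ with $u=\sum_xc_{x,i}x$. This factor vanishes by freeness and (5). ∎

### B.4 Scripted Runs

Number the decoder's queries in order, using a fixed order within each batch. A *script* is a set $I\subseteq\{1,\dots,n\}$. Each script defines the following deterministic procedure.

> **Algorithm 1: Scripted run.** Start the decoder, with $A=\emptyset$. In each round:
>
> 1. Let $X$ be the decoder's batch. Let $G\subseteq X$ consist of the queries whose numbers lie in $I$. Call these *anchors*.
> 2. If $G$ is not free over $A$, abort.
> 3. Let $X'=\{x\in X:jx\in\langle A\cup G\rangle\text{ for some }1\le j\le K\}$, which contains $G$.
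> 4. Inspect $\theta_x$ for $x\in X'$ and answer these queries truthfully. Answer the other queries with $0$.
> 5. Replace $A$ by $A\cup X'$.
>
> Output the decoder's list.

A script is *valid* for an outcome $(\xi,\nu)$ if its run does not abort, every answer given is true, and every element of $I$ is the number of a query that hits.

**Lemma 4.** *Every outcome has a valid script. A fixed script $I$ is valid with probability at most $q^{|I|}$.*

*Proof.* Follow the true run of the decoder. In each round, choose $G$ maximal among the sets of hits in $X$ that are free over $A$, and update $A$ as in Algorithm 1. If $x\in X\setminus G$ is a hit, then $G\cup\{x\}$ is not free. In the relation that witnesses this, $c_x\ne0$, since $G$ is free. As $K\le R$, we get $|c_x|x\in\langle A\cup G\rangle$. So $X'$ contains every hit in $X$, and all the answers are true. The numbers of the chosen anchors form a valid script.

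Now fix $I$. Consider the product, over the rounds so far, of
$$q^{-|G|}\cdot\mathbf 1[G\text{ is free over }A\text{ and consists of hits}].$$
By Lemma 3 this is a nonnegative supermartingale that starts at $1$. If $I$ is valid, it ends at $q^{-|I|}$. Markov's inequality completes the proof. ∎

**Lemma 5.** *Let $L=\operatorname{lcm}(1,\dots,K)$ and $U=(n+1)RL$. If $|I|\le m$ and the run of $I$ does not abort, then it ends with $|\langle A\rangle|\le(3U^{r+1})^{m+1}$.*

*Proof.* Let $g_0=1$, and let $g_1,g_2,\dots$ be the anchors of the run. Say that $u\in\mathbb Z_N$ has *height* at most $h$ if $u=\sum_ac_ag_a$ for integers $c_a$ with $\sum_a|c_a|\le h$.

We claim that after $i$ rounds, $L^ix$ has height at most $U^i$ for every $x\in A$. This is vacuous for $i=0$. Assume it for $i$, and consider round $i+1$. The same bound holds trivially when $x$ is $1$ or an anchor. Therefore $L^iu$ has height at most $(n+1)RU^i$ for all $u\in\langle A\cup G\rangle$. Each $x\in A\cup X'$ satisfies $jx=u$ for such a $u$ and some $1\le j\le K$. So $L^{i+1}x=(L/j)L^iu$ has height at most $U^{i+1}$, as claimed.

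At the end, $L^ru$ has height at most $U^{r+1}$ for all $u\in\langle A\rangle$. At most $(2U^{r+1}+1)^{m+1}$ residues have such a height. Multiplication by $L^r$ is injective because $N>K$ is prime. ∎

### B.5 Proof of Theorem 1

Let $m=\lceil6nq\rceil+2$. By Lemma 4, the probability that some script of size greater than $m$ is valid is at most
$$\sum_{i>m}\binom niq^i\le\sum_{i>m}(3nq/i)^i\le2^{-m}\le1/4.$$
The run of a valid script has the same output as the true run. So by Lemmas 2 and 4, with probability at least $1/4$, some script of size at most $m$ outputs a list containing $\xi_1$.

There are at most $(n+1)^m$ such scripts. For each one, the list is determined by the vectors that its run inspects. Lemmas 3 and 5 therefore give
$$\frac14\le(n+1)^m\cdot\frac1\varepsilon\cdot\frac{(3U^{r+1})^{m+1}}{N}.$$
Chebyshev's bound gives $\log L=O(K)$, so $\log U=O(K+\log(n/\varepsilon))$. Section B.1 gives $nq\ge1$, so $m=O(nq)$. Taking logarithms,
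$$\log W=O\big(nq\cdot r\,(K+\log(n/\varepsilon))\big).$$
This is the third term of the theorem.

For the second term, run the decoder and inspect every query. Then $|\langle A\rangle|\le(2R+1)^{n+1}$. Lemmas 2 and 3 give $1/2\le(2R+1)^{n+1}/(\varepsilon N)$, and so $\log W=O(n\ell)$. ∎

## Appendix C. Proof of the Upper Bound

We regard functions on $[0,1)$ as functions on $\mathbb T$. Let $M=(\log W)/\varepsilon$ and $\Gamma=(dD)^d$. By (1), $d\le\ell$ and $S,\Gamma\le M$. We write *whp* when the failure probability can be made $M^{-c}$ for any constant $c$. We will use $M^{O(1)}$ such events.

Let $\delta$ be a small absolute constant. Constants in $O(\delta)$ do not depend on $\delta$, while other implied constants may. Set $\gamma=\delta/\ell^2$ and $\eta=M^{-c'd}$ for a large constant $c'$. Then $1/\gamma$ and $\log(1/\eta)$ are $\tilde O(1)$.

### C.1 Measuring Phases

**Lemma 6.** *Let $\|g\|\le1$, and let $\mathcal V\subset\mathbb T$ be a given set of $M^{O(1)}$ offsets. One round of $\tilde O(S)$ samples of $g$ yields, whp, a set $\mathcal A$ of $O(S)$ labels with known weights $w_a$. Each label has a hidden frequency $\omega_a\in\mathbb Z$ and a hidden coefficient $c_a$, with $|c_a|^2/2\le w_a\le2|c_a|^2$, such that the following hold.*

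1. *For every $\omega$, $\sum_{a:\omega_a=\omega}|c_a|^2\le|\hat g(\omega)|^2$. If $|\hat g(\omega)|^2\ge\delta/S$, then some label has $\omega_a=\omega$ and $|c_a|^2\ge|\hat g(\omega)|^2/3$.*
2. **Read.** *Given $v\in\mathbb T$, one round of $\tilde O(S)$ samples gives, whp, every phase $\omega_av\in\mathbb T$ to within $\eta$.*
3. **Test.** *Given $v\in\mathcal V$ and numbers $|\phi_a|\le1$, one round of $\tilde O(1)$ samples gives, whp, $\operatorname{Re}\sum_{a\in\mathcal A}|c_a|^2e(\omega_av)\overline{\phi_a}$ to within $\gamma/100$.*

*Proof.* **Hashing.** Let $H=M^{O(1)}$ be a large integer, and draw $u_0$ uniformly from $\mathbb T$. For $a\in\mathbb Z_H$, let
$$X_a(t)=\frac1H\sum_{h=0}^{H-1}g(t+hu_0)\,e(-ha/H).$$
Then $\hat X_a(\omega)=\hat g(\omega)\kappa(\omega u_0-a/H)$, where $\kappa(x)=\frac1H\sum_{h=0}^{H-1}e(hx)$. This kernel satisfies
$$\sum_a|\kappa(x-a/H)|^2=1,\qquad|\kappa(x)|\le\frac1{2H|x|_{\mathbb T}},\qquad|\kappa(x)|\ge\frac2\pi\ \text{ if }|x|_{\mathbb T}\le\frac1{2H}.$$
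Let $c_a=\hat X_a(\omega_a)$ be a coefficient of $X_a$ of largest modulus, and let $\mathrm{err}_a=\|X_a\|^2-|c_a|^2$. The first two properties of $\kappa$ give
$$\sum_a|\kappa(x-a/H)|^2|\kappa(x'-a/H)|^2\le\min\big\{1,\ 2(H|x-x'|_{\mathbb T})^{-2}\big\}.$$
The right side has mean at most $6/H$ when $x-x'$ is uniform. For $\omega\ne\omega'$, the difference $(\omega-\omega')u_0$ is uniform. Hence
$$\mathbb E\sum_a\mathrm{err}_a^2\le\mathbb E\sum_a\sum_{\omega\ne\omega'}|\hat X_a(\omega)|^2|\hat X_a(\omega')|^2\le6/H.$$
So whp $\mathrm{err}_a\le H^{-1/4}$ for all $a$. Fix such a $u_0$.

Let $\tilde X_a(t)$ estimate $X_a(t)$ by averaging over $n'$ uniformly random values of $h$, shared by all $a$. For uniform $t$,
$$\mathbb E\,|\tilde X_a(t)-c_ae(\omega_at)|^2\le1/n'+H^{-1/4}.\tag{6}$$

**Labels.** Take $n'=O(S/\delta)$. By (6), medians of $|\tilde X_a(t)|$ over $O(\log H)$ independent trials give every $|c_a|$ to within $0.01\sqrt{\delta/S}$, whp. Let $\mathcal A$ contain those $a$ whose estimate is at least $\frac12\sqrt{\delta/S}$, and let $w_a$ be the squared estimate. The first property of $\kappa$ gives the first part of claim 1. Thus $\sum_a|c_a|^2\le1$ and $|\mathcal A|=O(S)$.

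Suppose $|\hat g(\omega)|^2\ge\delta/S$, and take $a/H$ nearest to $\omega u_0$. Then $|\hat X_a(\omega)|^2\ge(4/\pi^2)|\hat g(\omega)|^2>\mathrm{err}_a$. So $\omega_a=\omega$ and $a\in\mathcal A$, which completes claim 1.

**Read.** By (6) with $n'=O(S/\delta)$, for each $a\in\mathcal A$ the ratio $\tilde X_a(t+v)/\tilde X_a(t)$ is within $0.01$ of $e(\omega_av)$ with probability at least $0.9$. Take medians of the real and imaginary parts over $O(\log M)$ fresh trials. Do this simultaneously for the offsets $2^iv$ with $0\le i\le\lceil\log_2(1/\eta)\rceil$. Working down from the largest $i$, each estimate selects one of the two halves of the previous phase and halves its error. This gives $\omega_av$ to within $\eta$.

**Test.** In the initial round, also draw $O(\log M)$ independent uniform *base points* $t$. For each, store $\tilde X(t)$, computed with $n'=O(S/\gamma^2)$. Call a base point *good for $v$* if both of the following hold:

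- the vectors $(\tilde X_a(t)-c_ae(\omega_at))_{a\in\mathcal A}$ and $(X_a(t+v)-c_ae(\omega_a(t+v)))_{a\in\mathcal A}$ have Euclidean norm at most $\gamma/1000$;
- $\frac1H\sum_h|g(t+v+hu_0)|^2\le100$.

By (6), the bound on $\mathrm{err}_a$, and Markov's inequality, a base point is good for $v$ with probability at least $0.9$. So whp, for every $v\in\mathcal V$, at least $80\%$ of the base points are good.

Given $v$ and $\phi$, form for each base point the known function $\psi(h)=\sum_{a\in\mathcal A}\tilde X_a(t)\phi_ae(ha/H)$. Then
$$\frac1H\sum_hg(t+v+hu_0)\overline{\psi(h)}=\sum_{a\in\mathcal A}X_a(t+v)\overline{\tilde X_a(t)\phi_a}.\tag{7}$$
If $t$ is good, the real part of (7) is within $\gamma/300$ of the target, and $\Psi:=\frac1H\sum_h|\psi(h)|^2\le2$.

If $\Psi=0$, then (7) is zero. Otherwise draw $h$ with probability proportional to $|\psi(h)|^2$. The quantity $\Psi\,g(t+v+hu_0)/\psi(h)$ has mean (7), and for good $t$ its second moment is at most $200$. An average of $O(\gamma^{-2})$ fresh draws is then within $\gamma/300$ of (7) with probability at least $0.9$. Return the median of the real parts over the base points. Goodness does not involve $\phi$, so $\phi$ may be chosen adaptively. ∎

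### C.2 Dividing an Offset by a Prime

Given the phases at offset $pv$, each phase at offset $v$ has $p$ possible values. The next lemma uses the additive structure of $\Omega_\xi$ to reduce the $p^{|\mathcal A|}$ joint possibilities to $p^d$.

**Lemma 7.** *In Lemma 6, suppose also that $g$ has mass at most $\delta$ outside $\Omega_\xi$ for some unknown $\xi$. With one Read we can find, whp, a set $\mathcal B\subseteq\mathcal A$ with $\sum_{a\in\mathcal A\setminus\mathcal B}w_a=O(\delta)$ and the following property.*

*Let $p$ be a prime with $p^d\le M^{O(1)}$, and suppose $hv\in\mathcal V$ for $0\le h<p$. Given $\omega_apv$ to within $\eta$ for all $a\in\mathcal B$, one round of $\tilde O(p^d)$ samples gives, whp, $\omega_av$ to within $\eta$ for all $a\in\mathcal B$.*

*Proof.* **Learning relations.** Call $k\in\mathbb Z^{\mathcal A}$ *short* if it has at most $d+1$ nonzero entries, each of modulus at most $\Gamma$. There are $M^{O(d)}$ short vectors. Read at a uniformly random offset $v_0$. This gives $(\sum_ak_a\omega_a)v_0$ to within $(d+1)\Gamma\eta$ for each short $k$. That phase is zero if $\sum_ak_a\omega_a=0$, and is uniform otherwise. By a union bound, whp we learn exactly which short $k$ satisfy $\sum_ak_a\omega_a=0$.

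**Choosing $\mathcal B$.** A *chart* is a set $\mathcal B\subseteq\mathcal A$, with vectors $j_a\in\{-D,\dots,D\}^d$ for $a\in\mathcal B$, such that every short $k$ supported on $\mathcal B$ satisfies
$$\sum_ak_aj_a=0\ \Longrightarrow\ \sum_ak_a\omega_a=0.$$
We can check this condition without further samples. The labels with $\omega_a\in\Omega_\xi$ form a chart, by writing $\omega_a=j_a\cdot\xi$, and this chart omits weight at most $2\delta$. Choose a chart that omits the least weight.

Let $\Lambda$ be the lattice generated by $\{j_a:a\in\mathcal B\}$. While deleting some set of labels of total weight at most $\gamma$ would make $\Lambda$ strictly smaller, delete that set. What remains is still a chart. Each deletion either lowers the rank of $\Lambda$ or at least doubles its covolume. The covolume always lies in $[1,\Gamma]$. So there are $O(d\log\Gamma)=O(\ell^2)$ deletions, which remove weight $O(\delta)$ in total. When they stop,
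$$\sum_{a\in\mathcal B:\ \chi(j_a)\ne0}w_a>\gamma\quad\text{for every prime }p\text{ and every nonzero homomorphism }\chi:\Lambda\to\mathbb F_p.\tag{8}$$

**Listing candidates.** Let $\alpha_a\in\mathbb R$ represent the given estimate of $\omega_apv$. For $\sigma\in\mathbb F_p^{\mathcal B}$, put $\beta_a(\sigma)=(\alpha_a+\sigma_a)/p\in\mathbb T$. There is a $\sigma^*$ such that $\beta_a(\sigma^*)$ is within $\eta/p$ of $\omega_av$ for every $a$. It suffices to find $\sigma^*$.

Call $\sigma$ *admissible* if $|\sum_ak_a\beta_a(\sigma)|_{\mathbb T}<1/(2p)$ for every short $k$ supported on $\mathcal B$ with $\sum_ak_aj_a=0$. The chart property makes $\sigma^*$ admissible. If $\sigma$ is also admissible, then for all these $k$,
$$\sum_ak_a(\sigma_a-\sigma^*_a)\equiv0\pmod p.\tag{9}$$

We claim that $\sigma_a-\sigma_a^*=\chi(j_a)$ for a homomorphism $\chi:\Lambda\to\mathbb F_p$. Let $d'$ be the rank of $\Lambda$. If $d'=0$, then (9) gives $\sigma=\sigma^*$. Otherwise, fix $d'$ coordinates onto which $\Lambda$ projects injectively. Among all linearly independent tuples $j_{a_1},\dots,j_{a_{d'}}$, choose one whose determinant in these coordinates has the least $p$-adic valuation. All such determinants have modulus at most $\Gamma$. By Cramer's rule, after cancelling that power of $p$, every other $j_a$ satisfies a short relation
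$$k_0j_a=\sum_ik_ij_{a_i}\qquad\text{with }p\nmid k_0.$$
So the coordinates of any element of $\Lambda$ in this basis are rationals with denominators prime to $p$. Reducing them modulo $p$ defines a homomorphism with $\chi(j_{a_i})=\sigma_{a_i}-\sigma^*_{a_i}$. Applying (9) to the displayed relation gives the claim for every $a$.

There are at most $p^d$ homomorphisms $\Lambda\to\mathbb F_p$, and hence at most $p^d$ admissible vectors.

**Testing candidates.** For admissible $\sigma$, define
$$Y(\sigma)=\frac1p\sum_{h=0}^{p-1}\operatorname{Re}\sum_{a\in\mathcal B}|c_a|^2\,e(\omega_ahv)\,e(-h\beta_a(\sigma)).$$
By orthogonality of characters modulo $p$, $Y(\sigma)$ is within $2\pi\eta$ of $\sum_{a:\sigma_a=\sigma_a^*}|c_a|^2$. By (8), $Y(\sigma^*)$ exceeds $Y(\sigma)$ by at least $\gamma/3$ for every other admissible $\sigma$.

For each $h$, one Test at offset $hv$ estimates the inner sum. Averaging over $\tilde O(1)$ random values of $h$ gives $Y(\sigma)$ to within $\gamma/10$, whp. Run all these Tests in one round and take the maximizer. ∎

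### C.3 Locating Frequencies

**Lemma 8.** *Suppose $g\ne0$ has at most a $\delta$ fraction of its mass outside $\Omega_\xi$, for some $\xi\in\{0,\dots,W\}^d$. In $\rho+3$ rounds, and within the sample bound of Theorem 2, we can find $O(S)$ integers that whp carry all but an $O(\delta)$ fraction of the mass of $g$.*

*Proof.* We first estimate $\|g\|$. Let $f$ be the part of $g$ on $\Omega_\xi$, so that $\|f\|_\infty^2\le S\|f\|^2$. On $O(S)$ uniform points, the empirical norm of $f$ is $(1\pm0.1)\|f\|$ with probability $0.9$, by Chebyshev's inequality. That of $g-f$ is at most $\sqrt{10\delta}\,\|g\|$ with probability $0.9$, by Markov's inequality. A median of $O(\log M)$ trials lets us rescale so that $1/2\le\|g\|\le1$, whp.

Set
$$P=\big\lfloor(S/\rho)^{1/(d+1)}\big\rfloor+1,\qquad\Pi=\prod_{p\le P\text{ prime}}p^\rho,\qquad m=\tilde O\Big(1+\frac{\log W}{\rho P}\Big).$$
Chebyshev's bound gives $\log\Pi=\Omega(\rho P)$. So $m$ can be chosen with $\Pi^m\ge4dDW\cdot M^c$ for any constant $c$.

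> **Algorithm 2: Locating frequencies.**
>
> 1. Draw $u_1,\dots,u_m$ uniformly from $\mathbb T$. For $l\le m$, primes $p\le P$ and $0\le i\le\rho$, let $v_{l,p,i}=(\Pi/p^i)u_l$. Let $\mathcal V$ consist of all $hv_{l,p,i}$ with $0\le h<p$.
> 2. Obtain $\mathcal A$ from Lemma 6 and $\mathcal B$ from Lemma 7. Read at each offset $\Pi u_l$.
> 3. For $i=1,\dots,\rho$: in parallel for all $l$ and $p$, use Lemma 7 to pass from the phases at $v_{l,p,i-1}$ to those at $v_{l,p,i}$.
> 4. For each $a\in\mathcal B$, output one integer $\omega$ with $|\omega|\le dDW$ such that every $\omega v_{l,p,i}$ is within $\eta$ of the estimate of $\omega_av_{l,p,i}$, if one exists.

Including the norm estimate, this takes $\rho+3$ rounds. Each $l$ costs $\tilde O(S+\rho P^{d+1})=\tilde O(2^dS)$ samples. Since $S/(\rho P)\le(S/\rho)^{d/(d+1)}$, the total is as claimed.

Suppose $a\in\mathcal B$ and $\omega_a\in\Omega_\xi$. Then $\omega_a$ qualifies in step 4. Any other qualifying integer differs from it by some $\Delta$ with $0<|\Delta|\le2dDW$ and
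$$|\Delta v_{l,p,i}|_{\mathbb T}\le2\eta\quad\text{for all }l,p,i.\tag{10}$$
Fix $\Delta$ and $l$, and let $x\in[0,1)$ represent $\Delta u_l$, so that $x$ is uniform. Let $n_{p,i}$ be the integer nearest to $\Pi x/p^i$. Under (10),
$$|n_{p,i-1}-pn_{p,i}|\le2\eta(p+1)<1,$$
so $n_{p,i-1}=pn_{p,i}$. The integer nearest to $\Pi x$ is therefore divisible by every $p^\rho$, and hence by $\Pi$. This forces $|x|_{\mathbb T}\le2\eta/\Pi$, which has probability at most $1/\Pi$. So (10) holds for some $\Delta$ with probability at most $4dDW\,\Pi^{-m}$. Whp, then, step 4 outputs $\omega_a$ for every such $a$.

It remains to bound the mass that is missed. Frequencies outside $\Omega_\xi$ have mass at most $\delta$. So do those in $\Omega_\xi$ with $|\hat g(\omega)|^2<\delta/S$. By Lemma 6, any other missed frequency has its own label $a\notin\mathcal B$ with $|\hat g(\omega)|^2\le6w_a$. These contribute $O(\delta)$ by Lemma 7. ∎

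### C.4 Proof of Theorem 2

Let $\xi$ minimize $E=\mathrm{Energy}_{\mu_\xi}(y)$, which we may assume is finite. Let $\mathrm{OPT}=\|z\|^2+\varepsilon E$, and let $E_*$ be the mass of $b$ outside $\Omega_\xi$. By Lemma 1,
$$E_*\le2\,\mathrm{OPT},\qquad\|b\|^2\le2\,\mathrm{OPT}/\varepsilon.$$

We build sets of frequencies $\emptyset=\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ over $\lceil\log_2(1/\varepsilon)\rceil$ stages. Let $E_i$ be the mass of $b$ outside $\Sigma_i$, which never increases.

Given $\Sigma_i$, fit $b$ by least squares on these frequencies, using $n'$ fresh uniform samples. Call the fit $f_i$. By the matrix Chernoff bound [Tro12], $n'=O(|\Sigma_i|\log M)$ samples make the empirical Gram matrix at least $I/2$, whp. The empirical correlations between these characters and the part of $b$ outside $\Sigma_i$ have expected squared norm $|\Sigma_i|E_i/n'$. So with $n'=\tilde O(|\Sigma_i|)$, the residual $g=b-f_i$ has mass at most $\delta E_i/2$ on $\Sigma_i$, except with probability $1/(100\ell)$.

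Apply Lemma 8 to $g$, and add its output to $\Sigma_i$ to form $\Sigma_{i+1}$. We enforce the lemma's limits on samples, rounds and output size even when its hypothesis fails. If $E_i>2E_*/\delta$, then $g$ has mass at most $E_*+\delta E_i/2\le\delta\|g\|^2$ outside $\Omega_\xi$, so the hypothesis holds. In that case
$$E_{i+1}=O(\delta)\|g\|^2\le E_i/2$$
for a small enough $\delta$.

With probability at least $0.9$ every stage succeeds, and the last set has
$$E_i\le\max\{2E_*/\delta,\ \varepsilon\|b\|^2\}=O(\mathrm{OPT}).$$
Output the least squares fit $\tilde y$ on this set. Then
$$\|\tilde y-y\|^2\le2\|\tilde y-b\|^2+2\|z\|^2=O(\mathrm{OPT}).$$
There are $O(\ell)$ stages of $O(\rho)$ rounds each, and $|\Sigma_i|=\tilde O(S)$ throughout. This gives the stated bounds on rounds and samples. ∎
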